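# Private Read Update Write (PRUW) with Storage Constrained Databases and Curious Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private read update write (PRUW) when the submodels, indices and updates must also be hidden from other users. Each of $N$ databases stores a fraction $\mu$ of $M$ submodels, and there is no outside source of common randomness. A coalition consists of one database and some honest-but-curious users. For one-round reads, deterministic databases and $M\to\infty$, we show that no scheme, linear or not, is private against a coalition that runs more than $(\sqrt{(N-1)\mu}-1)^2M+o(M)$ sessions. For sufficiently long submodels, we give a perfectly private scheme that attains this limit at $\mu=(N-1)/k^2$, $k=2,\dots,N-3$. It is within $O(M/\sqrt N)$ of the limit for all $\mu\in[\frac1{N-3},1]$. If the coalition holds a fraction $\gamma\in(0,1)$ of the sessions for an arbitrarily long time, the minimum total communication cost tends to $(1+1/\sqrt{1-\gamma})^2$ as $N\to\infty$ with $\mu$ fixed. Even with interaction and randomized databases, no scheme tolerates $(N-1)\mu M$ consecutive sessions.

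## I. Introduction

In federated submodel learning (FSL), a model is split into submodels, and each user downloads and updates only the one that matches its data. Both the index of this submodel and the value of the update carry information about the user. PRUW hides them by spreading a noisy version of the model over non-colluding databases. Jia and Jafar [3] gave a PRUW scheme based on cross-subspace alignment. Vithana and Ulukus [1], [2] adapted it to databases of limited capacity by combining coded and divided storage.

The formulation in [1] asks for privacy from the databases and from other users, but its formal conditions concern only the databases. The distinction matters. A reader decodes its own submodel together with interference that depends on all the others, and a returning reader collects more interference with every visit. The only shared randomness available to mask it is what the databases have stored or what other users have uploaded. This raises two questions. How many curious sessions can a given storage withstand? What does it cost to withstand a constant fraction of curious users indefinitely?

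The closest works are on symmetric private information retrieval (SPIR) [4]–[6]. They show that common randomness is necessary, and find how much one retrieval needs for replicated or MDS coded storage. There, the storage code is fixed and the randomness is a separate resource. Privacy among FSL clients is treated in [7], in a model where many clients take part in each round and the union of their indices may be revealed. The storage–download tradeoff for a single retrieval is studied in [8]–[10]. The fact that correlated randomness gets used up is familiar from oblivious transfer [11], [12]. Extracting secret masks from contributions that are partly known to the adversary is standard in multiparty computation [13]. None of these works determines the number of sessions that a storage constraint allows.

In this paper, we answer the first question exactly for a family of storage constraints and within a small gap for the rest of the range in [1]. We answer the second asymptotically in $N$. Our scheme modifies those of [1], [3] so that the noise already stored for private writing also masks the interference. As a result, every operating point of [1] can be made private against a number of sessions linear in $M$, at no extra storage or cost. Our converse holds for arbitrary storage codes. It shows that each curious session consumes stored entropy, and that what remains must still support the reads of the earlier sessions.

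## II. Problem Formulation

There are $N\ge4$ databases and $M\geq2$ submodels $W_m$, each with $L$ symbols of a finite field $\mathbb F_q$. Entropies are in $q$-ary units, and all alphabets are finite. The initial contents $S_n^{[0]}$ are a randomized function of the initial model $W^{[0]}$. Each database stores at most $\mu ML$ symbols at all times.

There are $T$ sessions. The user of session $t$ has an index $\theta_t$, an update $\Delta_t$ and fresh private randomness $R_t$. It sends database $n$ a query $Q_n^{[t]}$, which is a function of $(\theta_t,R_t)$. The database returns $A_n^{[t]}$, a function of $(Q_n^{[t]},S_n^{[t-1]})$. The user then sends $U_n^{[t]}$, a function of everything it knows. The new content $S_n^{[t]}$ is a function of $(S_n^{[t-1]},Q_n^{[t]},U_n^{[t]})$. These functions may be nonlinear and may depend on $t$. The databases do not communicate with each other.

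*Correctness:* The user decodes $W_{\theta_t}^{[t-1]}$ with zero error. After the session, $\Delta_t$ has been added to this submodel and the others are unchanged.

*Privacy against a coalition:* A coalition $(n_0,\mathcal C)$ consists of a database $n_0$ and the users of a set $\mathcal C$ of sessions. Its members follow the protocol. Its view $V$ and the information $O$ to which it is entitled are

$$V=\Big(S_{n_0}^{[0]},Q_{n_0}^{[1:T]},U_{n_0}^{[1:T]},\big(\theta_t,\Delta_t,R_t,A_{1:N}^{[t]}\big)_{t\in\mathcal C}\Big),\qquad O=\big(\theta_t,\Delta_t,W_{\theta_t}^{[t-1]}\big)_{t\in\mathcal C}.$$

Let $x=(W^{[0]},\theta_{1:T},\Delta_{1:T})$ be the inputs, which are independent of the randomness of the scheme. We require

$$I(x;V\mid O)=0\quad\text{for every distribution of }x.\tag{1}$$

The case $\mathcal C=\emptyset$ gives the index privacy, update privacy and security of [1].

*Admissible coalitions:* For an integer $b\geq0$ and a rational $\beta\ge0$, a scheme is $(b,\beta)$-private if (1) holds for every $n_0$ and every $\mathcal C$ such that

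$$|\mathcal I\cap\mathcal C|\le b+\beta\,|\mathcal I\setminus\mathcal C|\quad\text{for every interval }\mathcal I\text{ of sessions}.\tag{2}$$

For $\beta=0$, this means any $b$ sessions. For $\beta>0$, the coalition may also hold a fraction $\gamma=\beta/(1+\beta)$ of the sessions indefinitely.

Message lengths are fixed in advance. The reading and writing costs are the largest download and the largest upload in a session, divided by $L$. Queries count as upload.

For $\rho>0$, the tuple $(\mu,C_R,C_W,\rho,\beta)$ is *achievable* if the following holds. For every $\epsilon>0$, all large $M$ and every $T$, there are $q$, $L$ and a $(b,\beta)$-private scheme with $b\ge(\rho-\epsilon)M$ and costs at most $C_R+\epsilon$ and $C_W+\epsilon$.

The *horizon* $\rho^*(\mu)$ is the supremum of achievable $\rho$ over all finite costs, with $\beta=0$. The optimal total cost $C_T^*(\mu,\beta)$ is the infimum of achievable $C_R+C_W$ over all $\rho>0$.

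## III. Main Results

**Theorem 1.** *Let $K,y,w$ be positive integers with $K+y+w=N-1$, and let $k=K+w$. For every $\mu\ge1/K$ and rational $\beta\ge0$, the following is achievable:*

$$C_R=\frac Ny,\qquad C_W=\frac Nw\Big(1+\frac{\beta k}{y}\Big),\qquad \rho=y\Big(\mu-\frac1k\Big).$$

**Theorem 2.**

*(i) Fix $N$, $\mu$ and $\rho>0$, and let $W^{[0]}$ be uniform. Take any correct scheme in which the distribution of each $Q_n^{[t]}$ does not depend on $\theta_t$. Suppose the first $\lceil\rho M\rceil$ sessions all read submodel $M$ and write zero. The view $V$ of these sessions and any one database satisfies, as $M\to\infty$,*

$$\frac{H(W^{[0]}_{1:M-1}\mid V)}{(M-1)L}\le\frac{(N-1)\mu}{(1+\sqrt\rho)^2}+o(1).$$

*Without the database, the same bound holds with $N$ in place of $N-1$.*

*(ii) If $(\mu,C_R,C_W,\rho,\beta)$ is achievable, then for some real $y\in[N/C_R,N-1)$,*

$$\mu\ge\frac1{N-1-y}+\frac\rho y.$$

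*(iii) If moreover $\beta>0$, then for some real $y'\in[N/C_R,N-1)$,*

$$\frac{C_W}N\ge\frac1{N-1-y'}+\frac\beta{y'}.$$

**Corollary 1.** *For $\mu>\frac1{N-1}$,*

$$\rho^*(\mu)\le\big(\sqrt{(N-1)\mu}-1\big)^2.\tag{3}$$

*Equality holds at $\mu=(N-1)/k^2$ for $k=2,\dots,N-3$. For every $\mu\in[\frac1{N-3},1]$, the two sides differ by at most $9/(4\sqrt{N-1})$.*

*Proof:* Theorem 2(ii) and the Cauchy–Schwarz inequality give $(N-1)\mu\ge(1+\sqrt\rho)^2$. Put $k^*=\sqrt{(N-1)/\mu}$. The right side of (3) exceeds the value $\rho=(N-1-k)(\mu-1/k)$ of Theorem 1 by exactly $\mu(k-k^*)^2/k$.

If $k^*\in\{2,\dots,N-3\}$, take $k=k^*$ and $K=k-1$. This is allowed because $k^2/(k-1)\le k+2\le N-1$.

For $\mu\in[\frac1{N-3},1]$, take $K=\lceil1/\mu\rceil$ and $k=\max\{\lceil k^*\rceil,K+1\}\le N-2$. Since $N-1\ge1/\mu+2$, we have $k^*>1/\mu+1/2$, and so $0\le k-k^*<3/2$. The gap is at most $9\mu/(4k^*)\le 9/(4\sqrt{N-1})$. ∎

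**Corollary 2.** *For rational $\beta>0$ and every $N$ and $\mu$,*

$$C_T^*(\mu,\beta)\ge\frac N{N-1}\big(1+\sqrt{1+\beta}\big)^2.$$

*For fixed $\mu>0$ and $\beta$, as $N\to\infty$,*

$$C_T^*(\mu,\beta)=\big(1+\sqrt{1+\beta}\big)^2+O(1/N).$$

*Proof:* By Theorem 2(iii), $(C_R+C_W)/N\ge(1+\beta)/y'+1/(N-1-y')$, and Cauchy–Schwarz gives the bound. The total cost in Theorem 1 is

$$\frac{N(1+\beta)}y+\frac Nw+\frac{\beta NK}{yw}.$$

Take $K=\lceil1/\mu\rceil$ and $w=N/(1+\sqrt{1+\beta})+O(1)$. ∎

**Theorem 3.** *Allow each session to be any finite interactive protocol between the user and the databases, with a fixed order of messages. Allow the databases independent private coins. Every $(b,0)$-private scheme with $T>b$ satisfies $b+1\le(N-1)\mu M$.*

**Remark 1.** The basic points of [1] store each section of the model on $N'\le N$ databases with a $K$-coded scheme, where $N'-K-1$ is even and positive. Their total cost is $4N'/(N'-K-1)$. Apply Theorem 1 independently to each section, with $N'$ databases, $y=w$ and $\beta=0$. This gives the same storage and cost, with

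$$\rho=\frac{(N'-K-1)^2}{2K(N'+K-1)}.$$

For $N'=N$, this is at least half of the bound (3). Memory sharing between two points retains the smaller of their values of $\rho$.

**Remark 2.** For $y'=y$, the writing cost in Theorem 1 exceeds the bound in Theorem 2(iii) by the factor $k/w$, whatever $\beta$ is. We do not determine $C_T^*$ at finite $N$. We also do not treat users who deviate from the protocol.

**Remark 3.** The attack in Theorem 2(i) can start at any time, since its proof uses only the size of the storage at that time. If it starts after other users have updated every submodel, it exposes information about their updates even when the initial model is public.

## IV. Proposed Scheme

In this section, we prove Theorem 1. The reading and writing steps are those of [1], [3], written with polynomials. We make three changes. The points that carry the data shift cyclically from one submodel to the next. The databases add public offsets to the queries. Finally, the users upload extra noise when $\beta>0$.

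Write $\beta=u/v$ with integers $u\ge0$ and $v\ge1$, and let $J=ywv$. Choose $\mathbb F_q$ with distinct elements $\alpha_1,\dots,\alpha_N$ and $f_{j,i}$, for $j\in[J]$ and $i\in\mathbb Z_k$. Let $\mathbb F$ be a finite extension of $\mathbb F_q$, to be fixed in Lemma 2. Let $\mathcal P_d$ be the space of polynomials in $\alpha$ over $\mathbb F$ of degree at most $d$.

We describe one subpacket. It contains $JK$ symbols $W_{m,j,\ell}\in\mathbb F$ of each submodel $m$, with $j\in[J]$ and $\ell\in[K]$. All subpackets use the same query vectors and public constants, and otherwise independent randomness. The queries and the description of the constants are therefore negligible for large $L$.

### A. Storage, Reading and Writing

*Storage:* There are $MJ$ data rows $r=(m,j)$, with

$$g_r(\alpha)=\prod_{\ell=1}^K(\alpha-f_{j,m+\ell}).$$

There are also $\lfloor(\mu K-1)MJ\rfloor$ spare rows, with $g_r=1$. Each row holds an independent polynomial $s_r\in\mathcal P_k$, uniform subject to

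$$s_{m,j}(f_{j,m+\ell})=W_{m,j,\ell}.\tag{4}$$

Database $n$ stores $s_r(\alpha_n)$ for all $r$. This meets the storage constraint.

*Reading:* For each $\ell$, split $[J]$ into groups $\mathcal J$ of size $y$. This gives $JK/y$ batches $i=(\ell,\mathcal J)$. For batch $i$, the user sends the vector with entries

$$Q_{n,i}(r)=Z_{i,r}+\sum_{j\in\mathcal J}\frac{\mathbf 1[r=(\theta,j)]}{\alpha_n-f_{j,\theta+\ell}},$$

where the $Z_{i,r}$ are independent and uniform in the base field $\mathbb F_q$. Using public constants $\Gamma_{t,i,r}\in\mathbb F$, database $n$ answers

$$\sum_r\big(Q_{n,i}(r)+\Gamma_{t,i,r}\big)s_r(\alpha_n)=\sum_{j\in\mathcal J}\frac{W_{\theta,j,\ell}}{\alpha_n-f_{j,\theta+\ell}}+p_{t,i}(\alpha_n).\tag{5}$$

The interference is

$$p_{t,i}=\sum_r(Z_{i,r}+\Gamma_{t,i,r})s_r+\sum_{j\in\mathcal J}\frac{s_{\theta,j}-W_{\theta,j,\ell}}{\alpha-f_{j,\theta+\ell}}\in\mathcal P_k.$$

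Clearing denominators in (5) gives $N$ values of a polynomial of degree at most $k+y=N-1$. The user thus recovers the $y$ desired symbols, and $C_R=N/y$.

*Writing:* Form $JK/w$ batches $i=(\ell,\mathcal J)$ with $|\mathcal J|=w$. For batch $i$, the user picks $U_i\in\mathcal P_w$ uniformly subject to $U_i(f_{j,\theta+\ell})=\Delta_{j,\ell}$ for $j\in\mathcal J$. It sends $U_i(\alpha_n)$ and the vector with entries

$$Q'_{n,i}(r)=g_r(\alpha_n)Z'_{i,r}+\sum_{j\in\mathcal J}\mathbf 1[r=(\theta,j)]\,E_{r,\ell}(\alpha_n).$$

The $Z'_{i,r}$ are independent and uniform in $\mathbb F_q$. The polynomial $E_{(m,j),\ell}$ has degree less than $K$, equals $1$ at $f_{j,m+\ell}$, and vanishes at the other roots of $g_{m,j}$.

The user also picks $uKk$ independent uniform refresh polynomials $\nu_i\in\mathcal P_w$ and sends each $\nu_i(\alpha_n)$. Database $n$ adds to row $r$

$$\sum_iU_i(\alpha_n)Q'_{n,i}(r)+\sum_i\Phi_{t,i,r}(\alpha_n)\nu_i(\alpha_n),$$

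where the public polynomials $\Phi_{t,i,r}\in\mathcal P_K$ are multiples of $g_r$. This is the value at $\alpha_n$ of a polynomial in $\mathcal P_k$. At the roots of $g_r$, that polynomial equals the required update if $r$ belongs to submodel $\theta$, and zero otherwise. So (4) is maintained, and

$$C_W=\frac{N(JK/w+uKk)}{JK}=\frac Nw\Big(1+\frac{\beta k}y\Big).$$

### B. Privacy

Fix the inputs and a coalition $(n_0,\mathcal C)$. The initial noise of row $r$ can be written as

$$g_r\cdot\big(z_r^0+(\alpha-\alpha_{n_0})z_r\big),$$

with $z_r^0\in\mathbb F$ and $z_r\in\mathcal P_{k-1-\deg g_r}$ independent and uniform. Likewise, write each refresh polynomial as $\nu^0+(\alpha-\alpha_{n_0})\tilde\nu$, with $\tilde\nu\in\mathcal P_{w-1}$. Let $\zeta$ collect all the $z_r$ and all the $\tilde\nu$ of sessions outside $\mathcal C$.

Let $V^0$ be the view without the answers of the databases other than $n_0$. It does not involve $\zeta$. The initial content of database $n_0$ and the messages it receives in sessions outside $\mathcal C$ are uniform and independent. Its other messages are functions of the coalition's own inputs and randomness. Hence the distribution of $V^0$ depends on the inputs only through $O$.

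Now fix all randomness except $\zeta$. After session $t$, the part of $s_r$ that depends on $\zeta$ is $(\alpha-\alpha_{n_0})\xi_r^{[t]}$, where

$$\xi_r^{[t]}=g_rz_r+\sum_{t'\le t,\ t'\notin\mathcal C}\ \sum_i\Phi_{t',i,r}\,\tilde\nu_{t',i}.$$

So the interference $(p_{t,i})_{t\in\mathcal C,\,i}$ is affine in $\zeta$. Its linear part is $(\alpha-\alpha_{n_0})\Psi(\zeta)$, where

$$\Psi_{t,i}(\zeta)=\sum_r(Z_{i,r}+\Gamma_{t,i,r})\,\xi_r^{[t-1]}+\sum_{j\in\mathcal J}\frac{\xi^{[t-1]}_{\theta,j}}{\alpha-f_{j,\theta+\ell}}\in\mathcal P_{k-1}.\tag{6}$$

Here $Z$ and $\theta$ are those of session $t$.

Suppose that $\Psi$ is onto. Then the $p_{t,i}$ are jointly uniform subject to their values at $\alpha_{n_0}$. By (5), these values are determined by $(V^0,O)$, and the remaining answers are determined by $O$ and the $p_{t,i}$. This proves (1). It remains to make $\Psi$ onto for all admissible coalitions at once.

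Group the data rows into $J\lfloor M/k\rfloor$ disjoint *data cells*, each consisting of $k$ rows with the same $j$ and consecutive $m$. Group the spare rows into disjoint *spare cells* of $w$ rows. Leftover rows belong to no cell.

**Lemma 1.** *Let $g_1,\dots,g_k$ be the polynomials of a data cell, and let $c_1,\dots,c_k\in\mathbb F_q$ be distinct. The map*

$$\Omega(z_1,\dots,z_k)=\Big(\sum_{m=1}^kc_m^{\,i}\,g_mz_m\Big)_{i=0}^{w-1}$$

*is a bijection from $\mathcal P_{w-1}^k$ to $\mathcal P_{k-1}^w$.*

*Proof:* Both spaces have dimension $kw$. Suppose $\Omega(z)=0$. By the cyclic placement, exactly $w$ of the $g_m$ are nonzero at each of the $k$ points $f_{j,1},\dots,f_{j,k}$. Evaluation at such a point gives a $w\times w$ Vandermonde system, so the corresponding $z_m$ vanish there. Each $z_m$ therefore vanishes at the $w$ points that are not roots of $g_m$. Hence $z_m=0$. ∎

Put $\kappa=JK/(yw)=vK$. Let $b$ be the number of cells divided by $\kappa$, rounded down. Then

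$$b=\frac{JM}{\kappa}\Big(\frac1k+\frac{\mu K-1}w\Big)-O(1)=y\Big(\mu-\frac1k\Big)M-O(1).$$

**Lemma 2.** *For every $T$, there are $\mathbb F$, $\Gamma$ and $\Phi$ such that $\Psi$ is onto for every $\mathcal C$ satisfying (2), all indices, and all values of the query noise $Z$.*

*Proof:* First fix $\mathcal C$, and consider the map $\Psi^*_{t,i}=\sum_r\Gamma_{t,i,r}\xi_r^{[t-1]}$. We choose constants, depending on $\mathcal C$, that make $\Psi^*$ onto.

All cells start fresh. A session in $\mathcal C$ takes $\kappa$ fresh cells, assigns $w$ of its reading batches to each, and marks these cells used. For a data cell, the $w$ batches take the weights $\Gamma=c_m^{\,i}$ of Lemma 1 on its rows. For a spare cell, each batch takes weight $1$ on a different row.

A session outside $\mathcal C$ refreshes $uK=\beta\kappa$ used cells, or all of them if there are fewer. It spends $k$ refresh polynomials on each. For a data cell, choose $\Phi$ to add $g_m\tilde\nu_m$ to its $m$th row. For a spare cell, choose $\Phi$ to add $\Omega(\tilde\nu_1,\dots,\tilde\nu_k)$ to its $w$ rows, with $\Omega$ taken from any data cell. All other constants are zero.

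By induction, this procedure leaves

$$\kappa\,\max_{\mathcal I}\big(|\mathcal I\cap\mathcal C|-\beta|\mathcal I\setminus\mathcal C|\big)$$

cells used after session $t$. The maximum is over intervals ending at $t$, including the empty one. By (2), this is at most $\kappa b$, so fresh cells never run out.

Associate with each use of a cell the latest block of variables added to that cell, namely its initial noise or its last refresh. By Lemma 1, this block enters the $w$ outputs of that use bijectively. It appears in no earlier use and in no other use of the same session. Thus $\Psi^*$ has a block triangular square submatrix of full size with invertible diagonal blocks, and it is onto.

Now regard $\Gamma$ and the coefficients of $\Phi/g_r$ as indeterminates. Some maximal minor of $\Psi^*$ is a nonzero polynomial over $\mathbb F_q$. The map $\Psi^*$ is linear in $\Gamma$, and $\Psi-\Psi^*$ does not involve $\Gamma$. So this minor is the part of highest degree in $\Gamma$ of the corresponding minor of $\Psi$. The latter is therefore nonzero for all indices and all $Z$.

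Multiply these minors over all admissible $\mathcal C$, all indices and all $Z$. Since $Z$ lies in the base field, this is a finite product that does not depend on $\mathbb F$. It is nonzero at some point over a large enough extension $\mathbb F$. ∎

This completes the proof of Theorem 1.

## V. Lower Bounds on Storage and Costs

### A. Retrieval with Side Information

We need a storage–download inequality for a single retrieval. Inequalities of this kind for linear and MDS storage appear in [8], [9], and bounds for general storage appear in [10]. Our application conditions on an arbitrary view, so we prove the form we use. The resampling step is the usual copy argument [14].

**Lemma 3.** *Let $Y$, $(B_n)_n$ and $X=(X_1,\dots,X_{M'})$ be random variables with $H(X_m)\le\Lambda$, and let $R$ be independent of them. For each $m$, let $Q_n^m$ be a function of $R$ whose distribution does not depend on $m$. Let $A_n^m=a_n(Q_n^m,B_n,Y)$ for fixed functions $a_n$. Suppose that $X_m$ is a function of $R$, $Y$ and $A^m=(A_n^m)_n$. Put*

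$$\sigma=\frac{\sum_nH(B_n|Y)}{M'\Lambda},\qquad\delta=\frac{\sum_nH(A_n^m|Y,R)}\Lambda,\qquad h=\frac{H(X|Y)}{M'\Lambda}.$$

*Then, for every $a\ge0$,*

$$\sigma+a^2\delta\ge(1+a)^2h-\frac{(1+2a)(\delta+1)}{\sqrt{M'}}.\tag{7}$$

*Proof:* We repeatedly append variables to $Y$, always keeping $R$ independent of the appended variables, $Y$, $B$ and $X$ jointly. For any resulting $Y'$, the entropy $H(A_n^m|Y',R)$ does not depend on $m$.

Fix $\eta>0$. Call $Y'$ *$\lambda$-stable* if, for every $n$ and every variable $Z$ that could be appended,

$$\lambda\,I(A_n^m;Z|Y',R)\le I(B_n;Z|Y')+\eta.\tag{8}$$

Both sides depend only on the joint distribution of $(Z,B_n,Y')$. So if (8) fails, it fails for some $Z$ that is conditionally independent of everything else given $(B_n,Y')$. Append this $Z$, and call $I(A_n^m;Z|Y',R)$ the *gain* of the step.

The gain exceeds $\eta/\lambda$, and $\sum_nH(A_n^m|Y',R)$ falls by at least the gain. So finitely many steps produce a $\lambda$-stable variable. In each step, $H(X|Y')$ falls by at most $I(B_n;Z|Y')$, which is at most $\lambda$ times the gain.

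Let $P=\lceil\sqrt{M'}\rceil$, $e=(1+2a)/P$ and $Y_0=Y$. Given $Y_p$, choose $m_p$ with $H(X_{m_p}|Y_p)\ge H(X|Y_p)/M'$. For $p<P$, obtain $Y_{p+1}$ by appending $X_{m_p}$ and then stabilizing with $\lambda=(p+1)eM'$. Let $G_p\Lambda$ be the total gain of these stabilizing steps.

Define $\sigma_p,\delta_p,h_p$ as in the statement, with $Y_p$ in place of $Y$, and set $\sigma_{P+1}=\delta_{P+1}=0$. We have

$$h_p-h_{p+1}\le\frac1{M'}+(p+1)e\,G_p,\qquad 0\le p<P,\tag{9}$$

$$\delta_p\ge h_p+\sum_{i=p}^{P-1}G_i,\qquad 0\le p\le P,\tag{10}$$

$$\sigma_p-\sigma_{p+1}\ge pe\,(\delta_p-\delta_{p+1})-O(\eta),\qquad 0\le p\le P.\tag{11}$$

Inequality (9) follows from the construction. For (10), put $m=m_p$ and use decodability:

$$\delta_p\Lambda\ge H(A^m|Y_p,R)=H(X_m|Y_p)+H(A^m|X_m,Y_p,R).$$

The first term is at least $h_p\Lambda$. Every later stabilizing step lowers the conditional entropy of $A^m$ by at least its gain, so the second term is at least $\Lambda\sum_{i\ge p}G_i$. For (11), note that $Y_p$ is $peM'$-stable. Apply (8) with $Z=Y_{p+1}$, or with $Z=B_n$ when $p=P$, and sum over $n$.

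Summing (11) gives $\sigma\ge e\sum_{p=1}^P\delta_p-O(\eta)$. With (10),

$$\sigma+(a^2+e)\delta\ge a^2h+e\sum_{p=0}^Ph_p+\sum_{p=0}^{P-1}\big(a^2+(p+1)e\big)G_p-O(\eta).$$

For $\tau=(p+1)e$, we have $a^2+\tau\ge\tau(1+2a-\tau)=\tau e(P-1-p)$. By (9), the last sum is therefore at least

$$e\sum_{p=0}^{P-1}(P-1-p)\Big(h_p-h_{p+1}-\frac1{M'}\Big)=e(P-1)h-e\sum_{p=1}^{P-1}h_p-\frac{eP(P-1)}{2M'}.$$

Since $eP=1+2a$, letting $\eta\to0$ gives

$$\sigma+(a^2+e)\delta\ge(1+a)^2h-\frac{(1+2a)(P-1)}{2M'},$$

which implies (7). ∎

### B. Consumption and Replay

Fix a coalition $(n_0,\mathcal C)$ and deterministic indices. Let $V_t$ be the view after session $t$. For $n\ne n_0$, define

$$B_n=\Big(S_n^{[0]},\big(Q_n^{[t]},U_n^{[t]}\big)_{t\notin\mathcal C}\Big).$$

This is everything database $n$ has received from outside the coalition. For $t\in\mathcal C$, put

$$\phi_t=\frac1L\sum_{n\ne n_0}H\big(A_n^{[t]}\mid V_{t-1},R_t\big).$$

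Let $\mathcal U$ be the number of symbols uploaded to the databases $n\ne n_0$ in sessions outside $\mathcal C$.

**Lemma 4.** *Suppose the scheme is correct and the distribution of each query does not depend on the index.*

*(a) We have*

$$\sum_{n\ne n_0}H(B_n|V)\le(N-1)\mu ML+\mathcal U-L\sum_{t\in\mathcal C}\phi_t.$$

*(b) Let $t_1,\dots,t_D\in\mathcal C$, and let $X_m=(W_m^{[t_d-1]})_{d=1}^D$ for $m\le M'\le M$. Then (7) holds with $Y=V$, $\Lambda=DL$, and $\delta$ replaced by $\frac1D\sum_d\phi_{t_d}$.*

*Proof:* (a) Let $B_n^t$ be the part of $B_n$ received by time $t$. Initially, $H(B_n^0|V_0)\le\mu ML$. A session outside $\mathcal C$ increases $H(B_n^t|V_t)$ by at most its upload to database $n$.

For $t\in\mathcal C$, we have $B_n^t=B_n^{t-1}$. The answer $A_n^{[t]}$ is a function of $(B_n^{t-1},V_{t-1},R_t)$, and $V_t$ contains $(V_{t-1},R_t,A_n^{[t]})$. Therefore

$$H(B_n^t|V_t)\le H(B_n^{t-1}|V_{t-1})-H(A_n^{[t]}|V_{t-1},R_t).$$

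Sum over $t$ and $n$.

(b) Let $R=(R'_1,\dots,R'_D)$ be fresh independent copies of $R_{t_1},\dots,R_{t_D}$. For each $d$, use $R'_d$ to form the queries of session $t_d$ for submodel $m$. Let $A_n^m$ collect the answers that database $n$ would have given to them from the contents $S_n^{[t_d-1]}$.

These contents are functions of $(B_n,V)$, and the corresponding answers of database $n_0$ are functions of $(V,R)$. By zero-error correctness, $X_m$ is decodable. So Lemma 3 applies.

Given $(V,R)$, the $d$th replayed answer of database $n$ has entropy at most its entropy given $(V_{t_d-1},R'_d)$. The latter equals $H(A_n^{[t_d]}|V_{t_d-1},R_{t_d})$, since both queries have the same distribution and are independent of the past. Thus $\delta\le\frac1D\sum_d\phi_{t_d}$. Increasing $\delta$ preserves (7). ∎

### C. Proof of Theorem 2

*Part (i).* Let $\mathcal C=\{1,\dots,b\}$ with $b=\lceil\rho M\rceil$, and let $M'=M-1$. Only these sessions are run, so $\mathcal U=0$. Apply Lemma 4 with $D=1$ to each $t\in\mathcal C$ and average. If $\phi$ is the mean of the $\phi_t$, then

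$$\frac{(N-1)\mu M-b\phi}{M'}+a^2\phi\ge(1+a)^2h-\frac{(1+2a)(\phi+1)}{\sqrt{M'}}.\tag{12}$$

Fix $a<\sqrt\rho$. For large $M$, we have $b/M'\ge a^2+(1+2a)/\sqrt{M'}$, so the terms in $\phi$ can be dropped. Hence $h\le(N-1)\mu/(1+a)^2+o(1)$. Let $a\uparrow\sqrt\rho$. Without a colluding database, the same proof runs with sums over all $N$ databases.

*Part (ii).* Use the same sessions, with $b\ge(\rho-\epsilon)M$ as guaranteed by achievability. Since $O$ is a function of $W_M^{[0]}$, privacy gives $h=1$.

Average (12) over $n_0$. The averaged $\phi$ is at most $\frac{N-1}N(C_R+\epsilon)$. Let $M\to\infty$ and $\epsilon\to0$ along a subsequence on which it converges, and call the limit $\phi$ again. With $\sigma=(N-1)\mu-\rho\phi$, we obtain

$$\sigma+a^2\phi\ge(1+a)^2\quad\text{for all }a\ge0.\tag{13}$$

This forces $\phi>1$. Taking $a=1/(\phi-1)$ gives $\sigma\ge\phi/(\phi-1)$. The claim follows with $y=(N-1)/\phi$.

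*Part (iii).* Write $\beta=u/v$, and let $M'$ be the largest multiple of $v$ below $M$. Repeat the pattern of $v$ sessions outside $\mathcal C$ followed by $u$ sessions in $\mathcal C$. This satisfies (2) once $b\ge u$.

A *period* consists of $M'/v$ repetitions of the pattern. Its $M'$ sessions outside $\mathcal C$ update submodels $1,\dots,M'$ in order, with independent uniform updates. Its $\beta M'$ sessions in $\mathcal C$ read submodel $M$ and write zero. Run $D$ periods from a uniform initial model.

Choose one of the $\beta M'$ coalition positions in a period, and let $t_1,\dots,t_D$ be its occurrences. Between two consecutive occurrences, each of the first $M'$ submodels receives exactly one fresh uniform update. Hence $X$ in Lemma 4(b) is uniform and independent of $O$. By (1), $h=1$.

Average the resulting inequality over the $\beta M'$ positions and over $n_0$. Let $\phi$ be the corresponding mean of the $\phi_t$. By Lemma 4(a), the averaged $\sigma$ is at most

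$$\frac{(N-1)\mu M}{DM'}+\frac{N-1}N(C_W+\epsilon)-\beta\phi.$$

Let $D,M\to\infty$ and $\epsilon\to0$ along a subsequence on which $\phi$ converges. Then (13) holds with $\sigma=\frac{N-1}NC_W-\beta\phi$ and $\phi\le\frac{N-1}NC_R$. The claim follows as in part (ii). ∎

### D. Proof of Theorem 3

Take a uniform initial model and zero updates. Let $\Pi_n^t$ be the transcript of database $n$ through session $t$, and put $I_n(t)=I(S_n^{[0]};\Pi_n^t)$. By privacy with $\mathcal C=\emptyset$, these numbers do not depend on the indices.

Fix $t\le b+1$. Let the first $t-1$ sessions read submodel $M$, and let session $t$ read submodel $1$. Consider an observer who knows the initial content and coins of database $n_0$, the randomness of these $t$ users, and all messages sent so far.

By privacy against $(n_0,\{1,\dots,t-1\})$, the observer knows nothing about $W_1$ before session $t$. By correctness, it knows $W_1$ afterwards. Therefore

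$$L\le\sum_ZI\big(W^{[0]},S^{[0]}_{1:N};Z\mid\mathcal O_Z\big).$$

The sum is over the messages $Z$ of session $t$, and $\mathcal O_Z$ is what the observer knows just before $Z$. Only messages sent by databases $n\ne n_0$ contribute.

For such a message, let $\Pi$ be the transcript of database $n$ just before $Z$. Given $(W^{[0]},S_{1:N}^{[0]},\mathcal O_Z)$, the coins of database $n$ are constrained only by consistency with $(S_n^{[0]},\Pi)$. So the term for $Z$ equals

$$H(Z|\mathcal O_Z)-H(Z|S_n^{[0]},\Pi)\le I(S_n^{[0]};Z|\Pi).$$

The chain rule gives $L\le\sum_{n\ne n_0}\big(I_n(t)-I_n(t-1)\big)$. Summing over $t\le b+1$,

$$(b+1)L\le\sum_{n\ne n_0}H(S_n^{[0]})\le(N-1)\mu ML.\qquad∎$$

## VI. A Specific Example

Let $N=10$, $\mu=1$ and $\beta=0$. The bound (3) is $\rho^*\le4$. Take $K=1$, $w=2$ and $y=6$, so that $k=3$ and $J=12$.

Each row is a cubic polynomial. Once its data symbol and the share of the colluding database are fixed, two noise symbols remain. A cell of three rows therefore holds six such symbols. A session reads two batches, and each has three interference symbols that the colluding database does not already know. By Lemma 1, one cell masks exactly one session. There are $12\lfloor M/3\rfloor$ cells, so the scheme withstands $4M-O(1)$ sessions, which is asymptotically optimal.

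Beyond the horizon, the leakage is substantial. By Theorem 2(i), in any scheme with these $N$ and $\mu$, a database and a user who reads one submodel $25M$ times learn asymptotically at least three quarters of the model's entropy.

The table lists several choices for $N=10$.

| $\mu$ | $(K,y,w)$ | $\beta$ | $C_R+C_W$ | $\rho$ achieved | bound (3) |
|---|---|---|---|---|---|
| $1$ | $(1,4,4)$ | $0$ | $5$ | $3.2$ | $4$ |
| $1$ | $(1,6,2)$ | $0$ | $6.67$ | $4$ | $4$ |
| $1/3$ | $(3,3,3)$ | $0$ | $6.67$ | $0.5$ | $0.536$ |
| $1/4$ | $(4,3,2)$ | $0$ | $8.33$ | $0.25$ | $0.25$ |
| $1$ | $(1,5,3)$ | $1$ | $8$ | $3.75$ | $4$ |

The first and third rows have exactly the storage and total cost of the corresponding points of [1]. The last row is private against half of the sessions indefinitely. For this requirement, Corollary 2 gives a lower bound of $6.47$ at $N=10$, and the optimal cost tends to $3+2\sqrt2\approx5.83$ as $N$ grows.
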